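# A Short Proof of the Regret Bound for Multi-Product Pricing with Partially Specified Demand

Claude

*Autonomous unpublished manuscript*

We consider a seller of several products who learns a generalized linear demand model by maximum quasi-likelihood estimation. For this problem, den Boer (2014) introduced a policy that keeps the smallest eigenvalue of the design matrix growing at a prescribed rate. He showed that its regret is $O(T^{2/3})$ for general link functions and $O(\sqrt{T\log T})$ for canonical ones.

We give a short, self-contained proof of his main theorem. The quasi-likelihood weight is approximated by a polynomial, after which the only probabilistic step is a second-moment recursion. The argument needs only finite variances, and it yields $O(\sqrt{T\log T})$ for general link functions too. We also show that one start-up step of the original policy can fail to terminate, and must be capped.

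*Keywords:* dynamic pricing; quasi-likelihood estimation; adaptive design; regret
*MSC2000 subject classification:* Primary: 90B60; secondary: 62L05

## 1. Introduction.

A seller who does not know how demand responds to prices has to vary them in order to find out, and each variation costs revenue. With several products, the variation must reach every direction of the price space. The policy $\Phi_L$ of den Boer [5], which extends the single-product policy of den Boer and Zwart [7], achieves this by maximizing estimated revenue subject to a target $L(t)$ for the price dispersion.

The main theorem of [5] (Theorem 1 there) assumes that demand has bounded moments of some order $\gamma>3$, and that eventually $L(t)\ge ct^\alpha$ with $\alpha>1/2$. It states that

$$\operatorname{Regret}(\Phi_L,T)=O\Big(L(T)+\sum_{t\le T}\Big(\frac{\log t}{L(t)}+\frac{t}{L(t)^2}\Big)\Big).\tag{1}$$

Its proof imports the statistical theory of den Boer and Zwart [6], which bounds the estimation error and the moments of the last time at which the estimating equation lacks a good solution. The rate $\sqrt{T\log T}$ for canonical links needs, in addition, a moderate-deviation theorem for martingales. Whether the term $t/L(t)^2$ is needed for general links is left open in [5, §5.2]. An earlier almost-sure estimation rate without this term, due to Chang [3], is reported in [5, 6] to have a faulty proof.

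Other analyses treat related models. Keskin and Zeevi [9] study linear demand with light-tailed noise. Walton and Zhang [11] give a short proof of an almost-sure $O(\sqrt T\log T)$ bound for a different, randomized policy. Like Chen et al. [4], they use the unweighted estimating equation. They therefore do not meet the parameter-dependent weight that makes general links difficult in [5].

We prove (1) without the term $t/L(t)^2$, without moments beyond the second, and without the growth condition on $L$. Three observations keep the proof short.

1. A missing estimate costs at most $n+1$ periods, where $n$ is the number of products. Bounds at each fixed time therefore suffice, and last times are not needed.
2. Once the weight is replaced by a polynomial, the noise in the estimating equation is a linear function of a finite-dimensional martingale. The least-squares recursion of Lai and Wei [10] then applies.
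3. A single feasible price near the true optimum shows both that the constrained pricing problem is solvable and that its solution is nearly optimal.

No result of [5] or [6] is used. Section 2 sets out the model and §3 the policy. Each fixes one convention, on multiple roots and on a start-up step, respectively. The regret bounds are stated in §4 and discussed in §5. Section 6 contains the proofs.

## 2. Model, assumptions, and estimation method.

**2.1. Model and notation.** Prices are vectors $\mathbf p=(1,p_1,\dots,p_n)^T$ in a compact convex set $\mathcal P\subset\{1\}\times\mathbb R^n_{>0}$. Put $m=n+1$. Let $\mathcal F_t$ be the history through period $t$. In period $t$ the seller chooses an $\mathcal F_{t-1}$-measurable price $\mathbf p(t)$ and observes demands $d_{1t},\dots,d_{nt}$ with

$$E[d_{kt}\mid\mathcal F_{t-1}]=h_k(\mathbf p(t)^T\beta_k^{(0)}),\qquad \operatorname{Var}[d_{kt}\mid\mathcal F_{t-1}]=\sigma_k^2\,v_k\big(h_k(\mathbf p(t)^T\beta_k^{(0)})\big).$$

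The parameters $\beta^{(0)}_k\in\mathbb R^m$ and $\sigma_k>0$ are unknown. The link $h_k$ is $C^2$ on an interval $I_k$, with $\dot h_k>0$. The function $v_k$ is positive and $C^1$ on $h_k(I_k)$.

Fix compact sets $B_k\subset\mathbb R^m$ such that $\beta_k^{(0)}$ is interior to $B_k$ and $\mathbf p^T\beta_k\in I_k$ on $\mathcal P\times B_k$. For $\beta\in B=\prod_kB_k$, the expected revenue is

$$r(\mathbf p,\beta)=\sum_{k=1}^n p_kh_k(\mathbf p^T\beta_k).$$

We assume that $r(\cdot,\beta^{(0)})$ has a unique maximizer $\mathbf p_{\rm opt}$ on $\mathcal P$, that this point is interior to $\mathcal P$ relative to $\{1\}\times\mathbb R^n$, and that the Hessian in $(p_1,\dots,p_n)$ is negative definite there. Define

$$\ell(\mathbf p)=r(\mathbf p_{\rm opt},\beta^{(0)})-r(\mathbf p,\beta^{(0)}),\qquad \operatorname{Regret}(\psi,T)=E\sum_{t=1}^T\ell(\mathbf p(t)),$$

where the prices are generated by the policy $\psi$.

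*Notation.* The design matrix is $P(t)=\sum_{i\le t}\mathbf p(i)\mathbf p(i)^T$, and $\lambda_{\min}(t)$ is its smallest eigenvalue. Unsubscripted norms are Euclidean, and $M=\max_{\mathcal P}\|\mathbf p\|$. The letter $C$ denotes a positive nonrandom constant, independent of time, that may change between occurrences.

**2.2. Discussion of model assumptions.** These assumptions follow from those in [5, §2.1]. There the revenue is defined for all parameters near $\beta^{(0)}$, so small closed balls around the $\beta_k^{(0)}$ can serve as the $B_k$. Our $B_k$ may also be large sets known to the seller.

**2.3. Estimation of unknown parameters.** Let $g_k=\dot h_k/(v_k\circ h_k)$, a positive $C^1$ function. The maximum quasi-likelihood estimate $\hat\beta_k(t)$ (Wedderburn [12]) is a root of

$$l_{kt}(\beta_k)=\sum_{i=1}^t g_k(\mathbf p(i)^T\beta_k)\,\mathbf p(i)\,\big(d_{ki}-h_k(\mathbf p(i)^T\beta_k)\big).\tag{2}$$

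There may be no root, or several.

**Convention A.** If (2) has a root in $B_k$, then $\hat\beta_k(t)$ is such a root. Otherwise it may be any root, or be declared not to exist. All selections are measurable functions of the history.

With $B_k$ a small ball, this is the selection implicit in [5, Proposition 3 and Lemma 1]. For canonical links, meaning $g_k\equiv1$, the root is unique once $P(t)$ is invertible, so no selection is needed.

## 3. Adaptive pricing policy.

Let $\mathscr L$ be the class of nondecreasing differentiable functions $L:[2,\infty)\to(0,\infty)$ such that $\dot L(t)\to0$ and $1/L$ is convex. Such functions satisfy $L(t)=o(t)$, and $L(t+1)\le2L(t)$ for large $t$.

For a positive definite $m\times m$ matrix $A$, put $f(A)=1/\operatorname{tr}(A^{-1})$. This function is monotone in the semidefinite order, and $f(A)\le\lambda_{\min}(A)\le mf(A)$. Write $f_t=f(P(t))$. The Sherman–Morrison formula gives

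$$\frac1{f(P(t)+\mathbf p\mathbf p^T)}=\frac1{f_t}-\Gamma_t(\mathbf p),\qquad \Gamma_t(\mathbf p)=\frac{\|P(t)^{-1}\mathbf p\|^2}{1+\mathbf p^TP(t)^{-1}\mathbf p}.\tag{3}$$

A *replay* begun at time $t$, of length $j\ge1$, sets $\mathbf p(t+i)=\mathbf p(i)$ for $i=1,\dots,j$.

**The policy $\Phi_L$ of den Boer [5].** Choose $L\in\mathscr L$ and linearly independent $\mathbf p(1),\dots,\mathbf p(m)\in\mathcal P$. The first *decision time* is $m$. At a decision time $t$, take one of the following steps.

- **(I)** If some $\hat\beta_k(t)$ does not exist, or $f_t<L(t)$, replay until the first $j\ge1$ with $f_{t+j}\ge L(t+j)$.
- **(II)** Otherwise, let $\mathbf p_{\rm ceqp}$ maximize $r(\cdot,\hat\beta(t))$ on $\mathcal P$.
  - **(IIa)** If $f(P(t)+\mathbf p_{\rm ceqp}\mathbf p_{\rm ceqp}^T)\ge L(t+1)$, set $\mathbf p(t+1)=\mathbf p_{\rm ceqp}$.
  - **(IIb)** If not, and the set $\mathcal C_t=\{\mathbf p\in\mathcal P:\Gamma_t(\mathbf p)\ge\dot L(t)/L(t)^2\}$ is nonempty, let $\mathbf p(t+1)$ maximize $r(\cdot,\hat\beta(t))$ on $\mathcal C_t$.
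  - **(IIc)** In the remaining case, replay until the first $j$ with $\mathcal C_{t+j}\ne\emptyset$.

The last period priced by a step is the next decision time. Ties are broken arbitrarily. When $\hat\beta(t)\notin B$, the two maximizers may even be replaced by arbitrary points of $\mathcal P$ and $\mathcal C_t$.

**Convention B.** A replay under (IIc) begun at time $t$ is stopped after at most $\bar\jmath(t)$ periods, where $\bar\jmath:\mathbb N\to\mathbb N$ is an arbitrary nonrandom function.

In [5] this replay is asserted to be finite. We show in §5.2 that it can last forever, in which case (1) is false. We also show there what remains true without a cap.

The policy has the following two properties, which hold on every sample path.

**Proposition 1 (A feasible price near the optimum).** *There are nonrandom $K$ and $t_0$ with the following property. If $t\ge t_0$ and $f_t<L(t+1)$, then $\mathcal C_t$ contains a point $\mathbf q$ with $\|\mathbf q-\mathbf p_{\rm opt}\|^2\le K\dot L(t)$.*

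**Proposition 2 (Dispersion and short steps).** *There are a nonrandom $t_1$ and a decision time $\tau\in[t_0,t_1]$ such that, at every decision time $t\ge\tau$, we have $f_t\ge L(t)$, case (IIc) does not occur, and the step lasts at most $m$ periods.*

## 4. Bounds on the regret.

**4.1. General link functions.** We measure inaccuracy and nonexistence of the estimate by one quantity. Let $\Delta_k(t)=\|\hat\beta_k(t)-\beta_k^{(0)}\|$ if (2) has a root in $B_k$, and $\Delta_k(t)=1$ otherwise. Put $\Delta(t)^2=\sum_k\Delta_k(t)^2$.

**Proposition 3 (Estimation error).** *Under every pricing policy,*
$$E[\lambda_{\min}(t)\,\Delta(t)^2]=O(\log t).$$

Together with §3, this gives the main result, which implies (1).

**Theorem 1.** *Under Conventions A and B, for every $L\in\mathscr L$,*

$$\operatorname{Regret}(\Phi_L,T)=O\Big(L(T)+\sum_{t=2}^T\frac{\log t}{L(t)}\Big).\tag{4}$$

*In particular, for every $c>0$, the choice $L(t)=c\sqrt{t\log t}$ gives regret $O(\sqrt{T\log T})$.*

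The last statement is obtained in [5, §4.2] for canonical links and sufficiently large $c$.

**4.2. Other pricing policies.** The bound (1) is also stated in [5] for all policies that are sufficiently dispersed and stay close to certainty equivalence. That extension carries over. Write $\mathbf p(\beta)$ for a maximizer of $r(\cdot,\beta)$.

**Corollary 1.** *Let $L\in\mathscr L$, and let $\psi$ be a policy with $\lambda_{\min}(t)\ge L(t)$ a.s. from some nonrandom time on. Suppose there is a random time $T_2$ with $E[T_2^{1/2}]<\infty$ such that (2) has a root in $B_k$ for all $k$ and all $t>T_2$, and*

$$E\sum_{t\le T}\|\mathbf p(t)-\mathbf p(\hat\beta(t-1))\|^2\,\mathbf 1_{t>T_2+1}=O(L(T)).$$

*Then $\operatorname{Regret}(\psi,T)$ satisfies the bound (4).*

**4.3. Auxiliary results.** The first lemma is the usual stability estimate for a maximizer under quadratic growth; compare Bonnans and Shapiro [2, §4.4].

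**Lemma 1.** *For $\mathbf p\in\mathcal P$,*
$$C^{-1}\|\mathbf p-\mathbf p_{\rm opt}\|^2\le\ell(\mathbf p)\le C\|\mathbf p-\mathbf p_{\rm opt}\|^2.$$
*If $\beta\in B$ and $\mathbf p,\mathbf q\in\mathcal P$ satisfy $r(\mathbf p,\beta)\ge r(\mathbf q,\beta)$, then*

$$\ell(\mathbf p)\le C\big(\|\beta-\beta^{(0)}\|^2+\|\mathbf q-\mathbf p_{\rm opt}\|^2\big).$$

The second lemma is the probabilistic step. Call $G:\mathcal P\times B_k\to\mathbb R$ *separable* if $G(\mathbf p,\beta)=a(\mathbf p)^Tb(\beta)$ for continuous maps $a,b$ into some finite-dimensional Euclidean space. Write $\|\delta\|_t^2=\delta^TP(t)\delta$.

**Lemma 2.** *Let $G$ be separable, and let $(\xi_i)$ be martingale differences with respect to $(\mathcal F_i)$ such that $E[\xi_i^2\mid\mathcal F_{i-1}]\le\sigma^2$. There are random variables $Q_t\ge0$ with $E[Q_t^2]=O(\log t)$ such that, on the event $\lambda_{\min}(t)\ge1$,*

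$$\Big|\sum_{i=1}^tG(\mathbf p(i),\beta)\,(\mathbf p(i)^T\delta)\,\xi_i\Big|\le Q_t\|\delta\|_t\qquad\text{for all }\beta\in B_k,\ \delta\in\mathbb R^m.$$

## 5. Discussion.

**5.1. Comparison with earlier proofs.** Several ingredients are borrowed.

- Perturbing a price along the least informative eigenvector, and combining (3) with the convexity of $1/L$, are from den Boer [5]. He makes two perturbations, around a fixed interior price and around $\mathbf p_{\rm ceqp}$. We make one, and Lemma 1 replaces his use of the implicit function theorem.
- The determinant recursion in Lemma 2 is due to Lai and Wei [10]. A mean-square version appears in [6], and the regularized matrix is familiar from Abbasi-Yadkori et al. [1].
- Locating a root by examining the boundary of a ball is classical; see Fahrmeir and Kaufmann [8]. Splitting the score into finitely many martingales and a remainder, and centering the absolute errors to control that remainder, follows [6], where a Taylor expansion is used.

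The simplification comes mainly from two additions. The first is the constant bound on replay lengths in Proposition 2, where [5] has a bound proportional to $t$. With it, the last-time variables disappear, along with their tail estimates and the moderate-deviation theorem.

The second is to normalize each martingale by the design matrix of its own features, and only then compare with $P(t)$. This handles all links at once and removes the term $t/L(t)^2$. Using uniform polynomial approximation in place of a Taylor expansion also lets $B_k$ be large.

We do not reprove the almost-sure convergence or the last-time moment bounds of [5], since the regret bound no longer needs them.

**5.2. The start-up replay.** The following example shows that (IIc) needs a cap. Take $n=1$, $\mathcal P=\{1\}\times[1,2]$, normal demand with mean $3-p_1$ and variance one, initial prices $1$ and $2$, and $L(t)=t^{2/3}/14$. Then $\mathbf p_{\rm opt}=(1,3/2)^T$, and

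$$\frac1{f_2}=7<\frac1{L(2)},\qquad \frac1{f_2}-\Gamma_2(\mathbf p_{\rm opt})=7-\frac16>\frac1{L(3)}.$$

With positive probability $\hat\beta(2)$ is so close to $\beta^{(0)}$ that the test in (IIa) fails.

Suppose the two initial prices have alternated up to time $t\ge2$, so they have been used $a=\lceil t/2\rceil$ and $b=\lfloor t/2\rfloor$ times. For $\mathbf p=s\mathbf p(1)+(1-s)\mathbf p(2)$ with $0\le s\le1$, we have $P(t)^{-1}\mathbf p=\frac sa(2,-1)^T+\frac{1-s}b(-1,1)^T$. Hence

$$\Gamma_t(\mathbf p)\le\frac{5s^2/a^2+2(1-s)^2/b^2}{s^2(1+1/a)+(1-s)^2(1+1/b)}\le\max\Big\{\frac5{a(a+1)},\frac2{b(b+1)}\Big\}\le\frac{20}{t(t+2)}.$$

Since $t+2\ge3(t^2/2)^{1/3}$, this is less than $\frac{28}3t^{-5/3}=\dot L(t)/L(t)^2$. So $\mathcal C_t$ is empty for every $t\ge2$. The uncapped policy enters (IIc), never leaves it, and has linear regret.

The cap is a mild repair. At time $t'$ in a replay begun at $t$, we have $\Gamma_{t'}\le M^2/(\lfloor t'/t\rfloor\lambda_{\min}(m))^2$. For $L(t)=ct^\alpha$ with $0<\alpha<1$, and for $L(t)=c\sqrt{t\log t}$, we have $t^2\dot L(t)/L(t)^2\to\infty$. For these choices, a sufficiently large $\bar\jmath$ therefore interrupts only replays that would never have ended. For arbitrary $L\in\mathscr L$ and no cap, (4) still bounds the regret incurred outside (IIc); see Remark 1.

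## 6. Proofs.

### 6.1. Proofs of §3.

Put $\mu=\lambda_{\min}(m)>0$ and $K=4m^2(1+M)^2(1+M^2/\mu)$. Since $\dot L\to0$, we can choose an integer $t_0\ge m$ such that, for all $t\ge t_0$:

- $L(t+1)\le2L(t)$ and $L(t+m)\le L(t)+\mu/m$;
- $s_t:=(K\dot L(t))^{1/2}\le1$, and $\mathcal P$ contains every point of $\{1\}\times\mathbb R^n$ within distance $s_t$ of $\mathbf p_{\rm opt}$.

**Proof of Proposition 1.** Let $y=(y_0,w)\in\mathbb R\times\mathbb R^n$ be a unit eigenvector of $P(t)$ for the eigenvalue $\lambda_{\min}(t)\le mf_t\le2mL(t)$. Set $\mathbf q=\mathbf p_{\rm opt}\pm s_t(0,w)/\|w\|$, or $\mathbf q=\mathbf p_{\rm opt}$ if $w=0$. Choose the sign so that

$$|y^T\mathbf q|=|y^T\mathbf p_{\rm opt}|+s_t\|w\|.$$

Then $\mathbf q\in\mathcal P$ and $\|\mathbf q-\mathbf p_{\rm opt}\|^2\le K\dot L(t)$. The first coordinate of $\mathbf p_{\rm opt}$ is one, so

$$1\le|y_0|+\|w\|\le|y^T\mathbf p_{\rm opt}|+(1+M)\|w\|.$$

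As $s_t\le1$, it follows that $|y^T\mathbf q|\ge s_t/(1+M)$. Using $\|P(t)^{-1}\mathbf q\|\ge|y^T\mathbf q|/\lambda_{\min}(t)$ and $\mathbf q^TP(t)^{-1}\mathbf q\le M^2/\mu$, we obtain

$$\Gamma_t(\mathbf q)\ge\frac{s_t^2}{(1+M)^2\,4m^2L(t)^2\,(1+M^2/\mu)}=\frac{\dot L(t)}{L(t)^2}.\qquad\square$$

**Proof of Proposition 2.** If $A$ has eigenvalues $\lambda_i>0$, the Cauchy–Schwarz inequality gives, for $s\ge0$,

$$\frac d{ds}f(A+sI)=\frac{\sum_i(\lambda_i+s)^{-2}}{\big(\sum_i(\lambda_i+s)^{-1}\big)^2}\ge\frac1m.\tag{5}$$

Let $t\ge t_0$ be a decision time with $f_t\ge L(t)$. We check that the step ends at a time $t'\le t+m$ with $f_{t'}\ge L(t')$.

In case (I), replaying $m$ prices would add $P(m)\succeq\mu I$ to the design matrix. By (5), this would give $f_{t+m}\ge L(t)+\mu/m\ge L(t+m)$. So the replay stops within $m$ periods, with the target met. In case (IIa) the claim holds by definition. In the remaining case $f_t<L(t+1)$, by monotonicity of $f$, so Proposition 1 shows that (IIb) applies. Then (3) and the convexity of $1/L$ give

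$$\frac1{f_{t+1}}\le\frac1{L(t)}-\frac{\dot L(t)}{L(t)^2}\le\frac1{L(t+1)}.$$

By induction, it remains to find one decision time $\tau\ge t_0$ with $f_\tau\ge L(\tau)$ and a nonrandom upper bound. A replay begun at $t$ makes the prices $t$-periodic. At any time $t'$ during it,

$$f_{t'}\ge\lfloor t'/t\rfloor f_m.\tag{6}$$

Since $L(t')=o(t')$, there is a nonrandom nondecreasing integer function $N(t)>t$ such that the right side of (6) is at least $L(t')$ for all $t'\ge N(t)$. Enlarge $N$ so that $N(t)\ge t+\bar\jmath(t)$. Then every step begun at $t$ ends by time $N(t)$.

The first decision time at or after $t_0$ is thus at most $N(t_0)$. Either it meets the target, or step (I) is taken and the next decision time does. So $t_1=N(N(t_0))$ suffices. $\square$

### 6.2. Proofs of §4.1 and §4.2.

**Proof of Proposition 3.** It suffices to treat one product, so fix $k$ and drop it from the notation. Since $\Delta(t)$ is bounded, the event $\lambda_{\min}(t)<1$ contributes $O(1)$. We work on its complement.

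The errors $e_i=d_i-h(\mathbf p(i)^T\beta^{(0)})$ are martingale differences. By compactness of $\mathcal P$, their conditional variances are at most some constant $\sigma^2>0$. The same two facts hold for $\xi_i=|e_i|-E[|e_i|\mid\mathcal F_{i-1}]$, and $|e_i|\le\sigma+\xi_i$.

Let $J$ be the smallest interval containing $\{\mathbf p^T\beta:\mathbf p\in\mathcal P,\ \beta\in B\}$. It is compact and lies in the domain of $h$. Put

$$\kappa=\min_Jg\cdot\min_J\dot h>0,\qquad\varepsilon=\kappa/(2\sigma).$$

By the Weierstrass approximation theorem applied to $\dot g$, there is a polynomial $\pi$ with $|\dot g-\dot\pi|\le\varepsilon$ on $J$. Define

$$G(\mathbf p,\beta)=g(\mathbf p^T\beta^{(0)})+\pi(\mathbf p^T\beta)-\pi(\mathbf p^T\beta^{(0)}).$$

This is a polynomial in $\beta$ whose coefficients are continuous in $\mathbf p$, so it is separable.

For $\beta\in B$, write $\delta=\beta-\beta^{(0)}$ and $u_i=\mathbf p(i)^T\delta$, so that $\sum_{i\le t}u_i^2=\|\delta\|_t^2$. The mean value theorem, applied to $g-\pi$ and to $h$, gives

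$$|g(\mathbf p(i)^T\beta)-G(\mathbf p(i),\beta)|\le\varepsilon|u_i|,$$

$$g(\mathbf p(i)^T\beta)\,u_i\,\big(h(\mathbf p(i)^T\beta)-h(\mathbf p(i)^T\beta^{(0)})\big)\ge\kappa u_i^2.$$

Inserting these in (2), we find

$$\begin{aligned}\delta^Tl_t(\beta)&\le\sum_{i\le t}G(\mathbf p(i),\beta)u_ie_i+\varepsilon\sum_{i\le t}u_i^2|e_i|-\kappa\|\delta\|_t^2\\&\le\sum_{i\le t}G(\mathbf p(i),\beta)u_ie_i+\varepsilon\sum_{i\le t}u_i^2\xi_i-\frac\kappa2\|\delta\|_t^2.\end{aligned}$$

Lemma 2 applies to both sums, the second with the separable function $\mathbf p^T(\beta-\beta^{(0)})$. Call the resulting variables $Q_t$ and $Q_t'$, and put $Z_t=2(Q_t+\varepsilon Q'_t)/\kappa$. Then $E[Z_t^2]=O(\log t)$ and $\delta^Tl_t(\beta)\le\frac\kappa2\|\delta\|_t(Z_t-\|\delta\|_t)$. Consequently, simultaneously for all $\beta\in B$,

$$\delta^Tl_t(\beta)\ge0\quad\Longrightarrow\quad\lambda_{\min}(t)\|\delta\|^2\le\|\delta\|_t^2\le Z_t^2.\tag{7}$$

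If $l_t$ has a root in $B$, then (7) at $\beta=\hat\beta(t)$ gives $\lambda_{\min}(t)\Delta(t)^2\le Z_t^2$.

Suppose it has none. Fix $\rho\in(0,1]$ such that $B$ contains the closed ball of radius $\rho$ around $\beta^{(0)}$. The map $l_t$ is the gradient of

$$\beta\mapsto\sum_{i\le t}\int_{\mathbf p(i)^T\beta^{(0)}}^{\mathbf p(i)^T\beta}g(x)\,(d_i-h(x))\,dx.$$

This function has no critical point in the ball, so its maximum over the ball is attained on the boundary. There $\|\delta\|=\rho$ and $\delta^Tl_t(\beta)\ge0$. By (7), $\lambda_{\min}(t)\rho^2\le Z_t^2$.

In both cases $\lambda_{\min}(t)\Delta(t)^2\le Z_t^2/\rho^2$. Taking expectations finishes the proof. $\square$

**Proof of Theorem 1.** Let $t\ge\tau$ be a decision time. We claim that the total loss over the step begun at $t$ is at most $C(\Delta(t)^2+\dot L(t))$.

If some $l_{kt}$ has no root in $B_k$, then $\Delta(t)\ge1$. By Proposition 2 the step costs at most $m\max_{\mathcal P}\ell$, so the claim holds. Otherwise $\hat\beta(t)\in B$, and Proposition 2 shows that the step is (IIa) or (IIb). Apply Lemma 1 with $\beta=\hat\beta(t)$ and $\mathbf p=\mathbf p(t+1)$. In case (IIa) take $\mathbf q=\mathbf p_{\rm opt}$, and in case (IIb) take $\mathbf q$ from Proposition 1. This proves the claim.

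At these decision times $\lambda_{\min}(t)\ge f_t\ge L(t)$. Summing over the steps, and adding nonnegative terms for all other $t$, gives

$$\sum_{t=1}^T\ell(\mathbf p(t))\le Ct_1+C\sum_{t=t_0}^T\Big(\frac{\lambda_{\min}(t)\Delta(t)^2}{L(t)}+\dot L(t)\Big).\tag{8}$$

For $t\ge t_0$, convexity of $1/L$ yields

$$\dot L(t+1)\le L(t+1)^2\Big(\frac1{L(t)}-\frac1{L(t+1)}\Big)\le2\big(L(t+1)-L(t)\big).$$

Hence $\sum_{t=t_0}^T\dot L(t)=O(L(T))$. Taking expectations in (8) and using Proposition 3 proves (4).

Finally, $c\sqrt{t\log t}$ is positive, increasing and concave on $[2,\infty)$, and its derivative tends to zero. It therefore belongs to $\mathscr L$. For this choice both terms in (4) are $O(\sqrt{T\log T})$. $\square$

**Remark 1.** Suppose Convention B is dropped. By Proposition 1, (IIc) can be entered only before $t_0$. If such a replay never ends, put $\tau=\infty$. If it ends at a time $t'\ge N(t_0)$, then $f_{t'}\ge L(t')$ by (6), and we may take $\tau=t'$. Otherwise the construction of $\tau$ is unchanged. In each case at most $t_1$ periods up to $\tau$ lie outside (IIc). So (8), and hence (4), holds for the loss incurred outside (IIc).

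**Proof of Corollary 1.** For $t>T_2+1$, Lemma 1 with $\mathbf q=\mathbf p_{\rm opt}$ gives $\|\mathbf p(\hat\beta(t-1))-\mathbf p_{\rm opt}\|^2\le C\Delta(t-1)^2$. Therefore

$$\ell(\mathbf p(t))\le C\|\mathbf p(t)-\mathbf p(\hat\beta(t-1))\|^2+C\Delta(t-1)^2.$$

By the hypotheses and Proposition 3, the expected sum of these terms obeys (4). The earlier periods cost at most $CE[\min(T_2+1,T)]=O(\sqrt T)$. This is absorbed in (4), because $2\sqrt T\le L(T)+T/L(T)$ and $L$ is nondecreasing. $\square$

### 6.3. Proofs of §4.3.

**Proof of Lemma 1.** The ratio $\ell(\mathbf p)/\|\mathbf p-\mathbf p_{\rm opt}\|^2$ lies between two positive constants. Near $\mathbf p_{\rm opt}$ this follows from Taylor's theorem and the Hessian assumption. Elsewhere it follows from compactness and uniqueness of the maximizer.

Next,

$$\frac{\partial r}{\partial p_j}(\mathbf p,\beta)=h_j(\mathbf p^T\beta_j)+\sum_kp_k\dot h_k(\mathbf p^T\beta_k)\beta_{kj}$$

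is Lipschitz in $\beta\in B$, uniformly in $\mathbf p$. Put $\eta=\|\beta-\beta^{(0)}\|$. Then $r(\cdot,\beta)-r(\cdot,\beta^{(0)})$ is $C\eta$-Lipschitz on the convex set $\mathcal P$. So $r(\mathbf p,\beta)\ge r(\mathbf q,\beta)$ implies

$$\ell(\mathbf p)\le\ell(\mathbf q)+C\eta\|\mathbf p-\mathbf q\|.$$

With $x=\|\mathbf p-\mathbf p_{\rm opt}\|$ and $y=\|\mathbf q-\mathbf p_{\rm opt}\|$, the first part now gives $x^2\le C(y^2+\eta x+\eta y)$. Since $C\eta x\le(x^2+C^2\eta^2)/2$, we obtain $x^2\le C(\eta^2+y^2)$. The upper bound on $\ell$ completes the proof. $\square$

**Proof of Lemma 2.** Write $G=a^Tb$ and, with $\otimes$ the Kronecker product, define

$$z_i=a(\mathbf p(i))\otimes\mathbf p(i),\qquad S_t=\sum_{i\le t}z_i\xi_i,\qquad A_t=I+\sum_{i\le t}z_iz_i^T,\qquad R_t=S_t^TA_t^{-1}S_t.$$

The vectors $z_t$ are uniformly bounded, and $z_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable. Moreover $A_t^{-1}\preceq A_{t-1}^{-1}$, and

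$$z_t^TA_t^{-1}z_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$

Expanding $R_t$ and using $E[\xi_t\mid\mathcal F_{t-1}]=0$, we get

$$E[R_t\mid\mathcal F_{t-1}]\le S_{t-1}^TA_t^{-1}S_{t-1}+\sigma^2z_t^TA_t^{-1}z_t\le R_{t-1}+\sigma^2\log\frac{\det A_t}{\det A_{t-1}}.$$

Hence $E[R_t]\le\sigma^2E[\log\det A_t]=O(\log t)$.

Given $\beta$ and $\delta$, put $\theta=b(\beta)\otimes\delta$. Then $\theta^Tz_i=G(\mathbf p(i),\beta)\,\mathbf p(i)^T\delta$, so the sum in the lemma equals $\theta^TS_t$. The functions $b$ and $G$ are bounded. On the event $\lambda_{\min}(t)\ge1$ we therefore have

$$\theta^TA_t\theta=\|b(\beta)\|^2\|\delta\|^2+\sum_{i\le t}G(\mathbf p(i),\beta)^2(\mathbf p(i)^T\delta)^2\le C\|\delta\|_t^2.$$

By the Cauchy–Schwarz inequality, $|\theta^TS_t|\le(R_t\,\theta^TA_t\theta)^{1/2}\le(CR_t)^{1/2}\|\delta\|_t$. Take $Q_t=(CR_t)^{1/2}$, which depends on neither $\beta$ nor $\delta$. $\square$
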